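\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calS}{{\cal S}}
\newcommand{\conv}{\mathop{\mathrm{conv}}}
\newcommand{\diam}{\mathop{\mathrm{diam}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Polynomial Interior Point Method for Degenerate Canonical Duality, with an Application to Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Canonical duality certifies a global minimizer of a non-convex problem through a critical point of the total complementarity function at which a matrix $G$ is positive semidefinite. Latorre stated that a potential reduction algorithm always finds such a point. We give a counterexample and replace the statement by a convergence theorem with a complexity bound. Our interior point method converges to an exposed point of the solution set of the convex relaxation. If the critical point equations remain solvable under small changes of the linear term, it reaches residual $\eps$ in $O(n\sqrt\nu\log(1/\eps))$ Newton iterations deterministically, and in $O(\sqrt\nu\log(1/\eps))$ iterations with one random vector, where $\nu$ is the barrier parameter. The matrix $G$ may be singular and there may be any number of minimizers. Under solvability alone the problem is NP-hard. The number of convex subproblems in the deterministic method is optimal in the first-order oracle model.

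\medskip\noindent{\bf Keywords:} Interior point methods; Canonical duality; Global optimization; Exposed points; Sensor network localization
\end{abstract}

\section{Introduction}

This paper concerns the saddle point problem
\begin{equation}\label{eq:sad}
\min_{x\in\real^n}\max_{\sigma\in\real^m}\ \Xi(x,\sigma)=\frac12x^TG(\sigma)x-F(\sigma)^Tx-V^*(\sigma),\quad\mbox{s.t.}\quad G(\sigma)\succeq0.
\end{equation}
Here $F$ is affine, $V^*$ is convex, the symmetric matrix $G(\sigma)$ is concave in $\sigma$ for the semidefinite order, and $G,V^*$ are of class $C^2$. Problem (\ref{eq:sad}) is a convex relaxation of the minimization of the non-convex function $P(x)=\sup_{\sigma\in\real^m}\Xi(x,\sigma)$. A global minimizer of $P$ is certified by the stronger conditions
\begin{equation}\label{eq:CE}
\Gamma(x,\sigma):=\begin{pmatrix}\nabla_x\Xi(x,\sigma)\\-\nabla_\sigma\Xi(x,\sigma)\end{pmatrix}=0,\qquad G(\sigma)\succeq0,
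\end{equation}
which say that $(x,\sigma)$ solves (\ref{eq:sad}) with a zero multiplier on the matrix constraint. We write $X$ for the convex set of optimal $x$ in (\ref{eq:sad}), and $Z\subseteq X$ for the set of those $x$ that occur in a solution of (\ref{eq:CE}).

Latorre \cite{Lat} treats (\ref{eq:CE}) with the potential reduction scheme of Monteiro and Pang \cite{MP}. The main result of \cite{Lat}, Theorem 6, asserts that the iterates are bounded and that the residual tends to zero. It gives no rate. It also cannot hold as stated, because (\ref{eq:CE}) may have no solution (Example \ref{ex:none}). Other statements of canonical duality theory have been corrected by Z\u alinescu \cite{Zal}, so we prove the duality facts that we use.

When (\ref{eq:CE}) is solvable, the difficulty lies in the degenerate case, where $G$ is singular at the solution and $Z$ can be much smaller than $X$. Barrier methods \cite{NN} solve (\ref{eq:sad}) in polynomially many iterations, but the central path of a semidefinite program ends in the relative interior of the optimal face \cite{HKR}, and so it can miss $Z$ (Example \ref{ex:cube}). Wu, Li and Gao \cite{WLG} propose a proximal method for this case. Its stated limit is a solution of (\ref{eq:sad}), and boundedness of the iterates is assumed. They also perturb the linear term in a problem with $m=2$, and observe in an example that $Z$ is the vertex set of $X$. For quadratically constrained quadratic programs, Wang and K\i l\i n\c c-Karzan give conditions under which the relaxation describes the convex hull of the epigraph \cite{WK1}. They also give fast algorithms \cite{WK2} under a strict complementarity assumption that makes the solution unique. We know of no polynomial bound for (\ref{eq:CE}) that allows several minimizers and does not rely on a special form of $G$.

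We prove the following under the assumptions of Section \ref{sec:conv}.
\begin{itemize}
\item The whole sequence generated by our method converges, and its primal limit is an exposed point of $X$. Hence it solves (\ref{eq:CE}) whenever $X=\conv Z$.
\item Suppose that (\ref{eq:CE}) remains solvable under small changes of the linear term of $P$. Then the residual falls below $\eps$ in $O(n\sqrt\nu\log(1/\eps))$ Newton iterations with a deterministic rule, and in $O(\sqrt\nu\log(1/\eps))$ iterations with a random one. For affine $G$ and quadratic $V^*$ the barrier parameter is $\nu=n+2$. The random rule thus has the iteration bound of a standard barrier method for the relaxation alone.
\item If (\ref{eq:CE}) is only known to be solvable, then solving it is NP-hard. It can still be done at a cost exponential only in the corank of $G$. Moreover, no deterministic rule using values and subgradients can isolate a solution with asymptotically fewer subproblems than ours.
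\end{itemize}
The hypotheses of \cite{Lat} do not restrict the linear term. The condition in the second item is therefore a necessary consequence of the conclusion claimed there, and we show that it is sufficient for a polynomial method.

Selecting a solution by a linear perturbation is an old idea. It was used with interior point methods for linear programming by Mehrotra \cite{Meh}, and its generic effect on convex problems is studied in \cite{DL}. Our random rule is a quantitative form of it, with an averaging argument like that of \cite{LSV}. Lexicographic perturbation finds a vertex of a rational polyhedron \cite{GLS}, but depends on a separation between vertices that our sets lack. The main new ingredient here is the deterministic rule. It chooses the signs of a geometric sequence of perturbations adaptively, at a cost of $O(\sqrt\nu)$ iterations per sign.

Section 2 reviews the duality and gives two examples. Section 3 contains the algorithm and the convergence theorem. Section 4 applies it to sensor networks, Section 5 proves the lower bounds, and Section 6 concludes.

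\emph{Notation.} The Euclidean norm is $\|\cdot\|$ and the unit vectors are $e_i$. For an index set $I$, $x_I$ is the corresponding subvector and $\diam_IS=\sup\{\|(x-y)_I\|_\infty:x,y\in S\}$. For a convex function $h$ and $\delta\ge0$, $\partial_\delta h(v)$ is the set of $x$ with $h(v')\ge h(v)+x^T(v'-v)-\delta$ for all $v'$. Adding two such inequalities gives
\begin{equation}\label{eq:mono}
(x'-x)^T(v'-v)\ge-2\delta\qquad\mbox{for }x\in\partial_\delta h(v),\ x'\in\partial_\delta h(v').
\end{equation}
A point of a convex set is exposed if it is the only maximizer of some linear function on the set. Iterations are counted in exact arithmetic.

\section{Background on Canonical Duality}

The usual source of (\ref{eq:sad}) is a function $P(x)=V(\Lambda(x))+\frac12x^TAx-c^Tx$, with $\Lambda$ quadratic and $V$ convex and differentiable. Expressing $V$ through its conjugate $V^*$ gives $\Xi$ with an affine $G$. We shall subtract a term $u^Tx$ from $P$, and we call $u$ the \emph{load}. Let $\calS_a^+=\{\sigma:G(\sigma)\succeq0\}$, assumed nonempty, and put
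$$
R(x)=\sup_{\sigma\in\calS_a^+}\Xi(x,\sigma),\qquad
f(u,\sigma)=\sup_x\{u^Tx-\Xi(x,\sigma)\},\qquad
\phi(u)=\inf_\sigma f(u,\sigma).
$$
Then $R\le P$, $X=\arg\min R$, and $-f(0,\cdot)$ is the canonical dual function. The function $f$ is closed and jointly convex, and it is $+\infty$ when $\sigma\notin\calS_a^+$. For $\sigma\in\calS_a^+$ the function $\Xi(\cdot,\sigma)$ equals its biconjugate. It follows that the conjugate of $\phi$ is $R$.

The duality gap at load $u$ is
$$
\Delta(u,x,\sigma)=f(u,\sigma)+R(x)-u^Tx.
$$
For $\sigma\in\calS_a^+$ it is the sum of the nonnegative terms $f(u,\sigma)-u^Tx+\Xi(x,\sigma)$ and $R(x)-\Xi(x,\sigma)$. Since $\Xi(\cdot,\sigma)$ is then convex and $\Xi(x,\cdot)$ is concave on $\real^m$,
\begin{equation}\label{eq:load}
\Gamma(x,\sigma)=(u,0),\ \ G(\sigma)\succeq0
\quad\Longleftrightarrow\quad
\Delta(u,x,\sigma)=0,\ \ P(x)=R(x).
\end{equation}
Such an $x$ is a global minimizer of $P(x)-u^Tx$, because this function is bounded below by $-f(u,\sigma)$. We call $u$ \emph{exact} if (\ref{eq:load}) has a solution. Thus (\ref{eq:CE}) is solvable if and only if $0$ is exact.

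In \cite{Lat}, system (\ref{eq:CE}) is written as $H(z)=0$, where $z=(x,\sigma,L,W)$ includes a multiplier $L\succeq0$ and a slack $W\succeq0$. The map $H$ is continuous, its zeros solve (\ref{eq:CE}), and
\begin{equation}\label{eq:H}
H(x,\sigma,0,G(\sigma))=(\Gamma(x,\sigma),0,0,0).
\end{equation}

\begin{example}\label{ex:none}
Let $n=1$, $\Lambda(x)=(x^2/2,x)$, $V(\xi)=\frac12(\xi_1-1)^2+\frac12\xi_2^2$ and $A=c=0$. Then $\Xi=\frac12\sigma_1x^2+\sigma_2x-\sigma_1-\frac12\|\sigma\|^2$. The equation $\Gamma=0$ gives $\sigma_1=x^2/2-1$, $\sigma_2=x$ and $x^3=0$, so $G(\sigma)=\sigma_1=-1$. Hence no bounded sequence with $L^k,W^k\succeq0$ satisfies $H(z^k)\to0$, contrary to \cite[Theorem 6]{Lat}.
\end{example}

\begin{example}\label{ex:cube}
Let $\Xi=\sum_i\sigma_i(x_i^2-1)-\frac12\|\sigma\|^2$, so that $P(x)=\frac12\sum_i(x_i^2-1)^2$. Every load is exact, since $2x_i(x_i^2-1)=u_i$ has a root with $|x_i|\ge1$. Here $X=[-1,1]^n$ and $Z=\{-1,1\}^n$. By symmetry the central path stays at $x=0$, which is a local maximizer of $P$.
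\end{example}

\section{An Interior Point Algorithm for the Degenerate Case}

\subsection{Reformulation as the Search for an Exposed Point}

The solution set of the relaxation at load $u$ is $\partial\phi(u)$. If $u$ is exact, this set contains a solution of (\ref{eq:load}), and if the set is also small, all its points nearly solve (\ref{eq:load}). We therefore look for a small load at which $\partial\phi$ has small diameter. To pass cheaply from one load to the next, we treat $u$ as a variable of the barrier. Let $Q$ be the closed convex set of the points $q=(u,\sigma,\theta,\tau)$ with
\begin{equation}\label{eq:Q}
\begin{pmatrix}2(\tau-\theta)&(F(\sigma)+u)^T\\F(\sigma)+u&G(\sigma)\end{pmatrix}\succeq0,\qquad\theta\ge V^*(\sigma).
\end{equation}
We have $f(u,\sigma)\le\tau$ if and only if (\ref{eq:Q}) holds for some $\theta$. Consequently
\begin{equation}\label{eq:inf}
\inf_{q\in Q}\,(\tau-x^Tu)=-R(x).
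\end{equation}

\subsection{Assumptions and Convergence Theorem}\label{sec:conv}

We use four assumptions.

\smallskip\noindent
{\bf (A1)} $V^*$ is strictly convex, and $G(\hat\sigma)\succ0$ for some $\hat\sigma$.\\
{\bf (A2)} The canonical dual has a solution, that is, $f(0,\cdot)$ has a minimizer $\bar\sigma$.\\
{\bf (A3)} A $\nu$-self-concordant barrier $B$ for $Q$ is given.\\
{\bf (A4)} A nonempty set $I=\{i_0,\dots,i_{p-1}\}\subseteq\{1,\dots,n\}$ is given such that $G(\bar\sigma)y=0$ and $y_I=0$ imply $y=0$.
\smallskip

Both parts of (A1) are used in \cite{Lat}: the first follows from the Legendre relations assumed there, and the second provides the starting point. It implies that $Q$ has interior points and contains no line, so $\nabla^2B\succ0$. Assumption (A2) is necessary for (\ref{eq:CE}) to be solvable.

A barrier with $\nu=O(n+m)$ always exists \cite{NN}, although it may be expensive to evaluate. If $G$ is affine, one can take $-\log\det$ of the matrix in (\ref{eq:Q}) plus a barrier for the epigraph of $V^*$. For quadratic $V^*$ this gives $\nu=n+2$. Finally, $I=\{1,\dots,n\}$ always satisfies (A4). A smaller $I$ only improves the bounds, and the least admissible $p$ is $\max\{1,\dim\ker G(\bar\sigma)\}$.

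\begin{lemma}\label{lem:basic}
The function $\phi$ is finite, $X=\partial\phi(0)$ is nonempty and compact, and
$$
K=\{(x,\sigma):\Delta(u,x,\sigma)\le1\mbox{ for some }\|u\|\le1\}
$$
is bounded. If $u^k\to0$ and $\Delta(u^k,x^k,\sigma^k)\to0$, then $\sigma^k\to\bar\sigma$ and every accumulation point of $\{x^k\}$ lies in $X$.
\end{lemma}

\begin{proof}
The convex function $\phi$ is finite at $0$ and bounded above by the finite function $f(\cdot,\hat\sigma)$. So it is finite everywhere, and the claim on $X$ follows from $\phi^*=R$. Write
\begin{equation}\label{eq:split}
\Delta(u,x,\sigma)=[f(u,\sigma)-\phi(u)]+[\phi(u)+R(x)-u^Tx].
\end{equation}
Both brackets are nonnegative, and the second is at most $\gamma$ exactly when $x\in\partial_\gamma\phi(u)$. As $\phi$ is finite, this bounds $x$ on $K$.

The minimizer $\bar\sigma$ is unique, because $f(0,\cdot)-V^*$ is convex. Consider the closed convex set of the pairs $(u,\sigma)$ with $\|u\|\le1$ and $f(u,\sigma)\le1+\max_{\|u'\|\le1}\phi(u')$. If it were unbounded, it would contain a ray from $(0,\bar\sigma)$ with $u=0$. On that ray $f$ would be convex and bounded above, hence nonincreasing, contradicting uniqueness. So $K$ is bounded. The last assertion follows from (\ref{eq:split}) and the lower semicontinuity of $\Delta$.
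\end{proof}

Let $M\ge2$ bound $\|\nabla^2\Xi\|$ at all points within distance $1$ of $\conv K$. The algorithm does not use $M$.

\begin{lemma}\label{lem:res}
Let $\|u\|\le1$, $0<\gamma\le1$, $\Delta(u,x,\sigma)\le\gamma$ and $\Delta(u,y,\sigma)\le\gamma$. Then $(x-y)^TG(\sigma)(x-y)\le8\gamma$. If also $P(y)=R(y)$, then
$$
\|\Gamma(x,\sigma)\|\le\|u\|+M\sqrt\gamma+M\|x-y\|.
$$
\end{lemma}

\begin{proof}
The quadratic $g_1(x')=\Xi(x',\sigma)-u^Tx'+f(u,\sigma)$ is nonnegative, and it is at most $\gamma$ at $x$ and at $y$. Hence
$$
\tfrac18(x-y)^TG(\sigma)(x-y)=\tfrac12g_1(x)+\tfrac12g_1(y)-g_1(\tfrac12(x+y))\le\gamma.
$$
If $P(y)=R(y)$, then $g(x',\sigma')=g_1(x')+R(y)-\Xi(y,\sigma')$ is nonnegative on all of $\real^{n+m}$. At $(y,\sigma)$ its value is at most $\gamma$ and its gradient is $d=\Gamma(y,\sigma)-(u,0)$. Its Hessian has norm at most $M$ within distance $1$ of that point. A step of length $\sqrt\gamma$ along $-d$ gives $0\le\gamma-\sqrt\gamma\|d\|+M\gamma/2$, so $\|d\|\le M\sqrt\gamma$. Finally, $\Gamma$ is $M$-Lipschitz on $\conv K$.
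\end{proof}

By (A4), the form $\|y_I\|^2+y^TG(\sigma)y$ is uniformly positive definite for $\sigma$ near $\bar\sigma$. So there is a constant $\kappa$ such that, for these $\sigma$ and for $x,y$ as in the first part of Lemma \ref{lem:res},
\begin{equation}\label{eq:kappa}
\|x-y\|\le\kappa\big(\|(x-y)_I\|_\infty+\sqrt\gamma\big).
\end{equation}
In particular, $x\mapsto x_I$ is injective on $X$.

We turn to the Newton iterations. Let $\|d\|_q=(d^T\nabla^2B(q)d)^{1/2}$, with dual norm $\|\cdot\|_q^*$. We use the following facts from \cite[Chapter 4]{Nes}, in which $q\in\mathrm{int}\,Q$ and $r=\|q'-q\|_q$.
\begin{enumerate}[(B1)]
\item $\|\nabla B(q)\|_q^*\le\sqrt\nu$ and $\nu\ge1$. For $q'\in\mathrm{int}\,Q$ we have $\nabla B(q)^T(q'-q)\le\nu$ and $(\nabla B(q')-\nabla B(q))^T(q'-q)\ge r^2/(1+r)$.
\item If $r<1$, then $q'\in\mathrm{int}\,Q$ and $(1-r)\|\cdot\|_q\le\|\cdot\|_{q'}\le\|\cdot\|_q/(1-r)$. By integration, $\|\nabla B(q')-\nabla B(q)\|_q^*\le r/(1-r)$.
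\item Suppose that $B$ plus a linear function, possibly restricted to an affine subspace, has Newton decrement $\lambda<1$ at $q$. Then it has a minimizer $q^*$ with $\|q^*-q\|_q\le\lambda/(1-\lambda)$, and the decrement after a full Newton step is at most $\lambda^2/(1-\lambda)^2$.
\end{enumerate}
For $\gamma>0$ put $t=2\nu/\gamma$ and
$$
\lambda(q,\gamma)=\min_{x\in\real^n}\|\nabla B(q)+t(-x,0,0,1)\|_q^*,
$$
and let $x(q,\gamma)$ be the minimizer. The number $\lambda(q,\gamma)$ is the Newton decrement of the potential $t\tau+B(q)$ with $u$ held fixed. We call $q$ \emph{$\gamma$-centered} if $\lambda(q,\gamma)\le1/9$. An \emph{iteration} solves a bounded number of linear systems formed from $\nabla^2B$.

\begin{lemma}\label{lem:newton}
Let $q=(u,\sigma,\theta,\tau)$ be $\gamma$-centered and let $x=x(q,\gamma)$.
\begin{enumerate}[(i)]
\item $\Delta(u,x,\sigma)\le\tau+R(x)-u^Tx\le\gamma$. In particular $x\in\partial_\gamma\phi(u)$.
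\item For $\gamma'<\gamma$, a $\gamma'$-centered point with load $u$ is found in $O(1+\sqrt\nu\log(\gamma/\gamma'))$ iterations.
\item Suppose that $(y'-y)^T(u'-u)\le\Theta$ whenever $y,y'$ are $\gamma$-subgradients of $\phi$ at points of the segment $[u,u']$. Then a $\gamma$-centered point with load $u'$ is found in at most $1+\sqrt{300\nu\Theta/\gamma}$ iterations.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are the usual path-following estimates. Let $b=(-x,0,0,1)$. By (B3), $tb^Tq'+B(q')$ has a minimizer $q^*$ on $\mathrm{int}\,Q$ with $\|q^*-q\|_q\le1/8$. By (B1), $tb^T(q^*-q')\le\nu$ for all $q'\in Q$, and $tb^T(q-q^*)\le(1/9+\sqrt\nu)/8\le\nu$. With (\ref{eq:inf}) this proves (i). Multiplying $t$ by $1+\alpha$, where $0<\alpha\le1/(8\sqrt\nu)$, raises the decrement to at most $(1+\alpha)/9+\alpha\sqrt\nu\le1/4$. A Newton step with $u$ fixed brings it back to at most $1/9$. This proves (ii).

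For (iii), let $w=u'-u\neq0$ and $q_0=q$. At the centered point $q_l$, let $d_l$ be the vector of least norm $\|\cdot\|_{q_l}$ whose $u$-component is $w$. Move to $q_l+\alpha_ld_l$ with $\alpha_l\|d_l\|_{q_l}=1/10$, shortening the step if it would pass $u'$. By (B2) the decrement is then at most $(\frac19+\frac19)\frac{10}9<\frac14$. One Newton step with the load fixed gives a centered point $q_{l+1}$.

Suppose that the first $N$ steps are not shortened. Let $q_l^*$ be the exact minimizer of the potential at the load of $q_l$. Then $\nabla B(q_l^*)=t(y_l,0,0,-1)$ for some $y_l$, which by (i) is a $\gamma$-subgradient of $\phi$ at that load. For $l<N$ the vector $q_{l+1}^*-q_l^*$ has $u$-component $\alpha_lw$, so its norm at $q_l$ is at least $1/10$. Since $\|q_l^*-q_l\|_{q_l}\le1/8$, its norm at $q_l^*$ is at least $7/80$. The last inequality of (B1) now gives
$$
t\alpha_l(y_{l+1}-y_l)^Tw\ge1/150.
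$$
As $\sum_{l<N}\alpha_l\le1$, we obtain $N^2\le\sum_{l<N}1/\alpha_l\le150\,t\,(y_N-y_0)^Tw\le300\nu\Theta/\gamma$.
\end{proof}

The algorithm starts from a $1$-centered point $q^0$ with load $0$. The level sets of $\tau$ in $Q\cap\{u=0\}$ are bounded, so the damped Newton method finds such a point. This is the usual initial centering for the canonical dual. It is independent of the target accuracy and is not included in our counts.

We also need a number $\rho\ge1$ such that $\|x\|_\infty\le\rho$ whenever $x\in\partial_1\phi(u)$ and $\|u\|\le1$. Let $\Phi$ be an upper bound for the quadratic $f(\cdot,\hat\sigma)$ on the ball of radius $2$. Then $\rho=2(\Phi-\tau^0)+3$ will do, because $\pm x_i\le\phi(u\pm e_i)-\phi(u)+1$, $\phi(u)\ge2\phi(0)-\Phi$ and $\phi(0)\ge\tau^0-1$.

Fix any $a\in\real^n$, for instance $a=0$, and put
$$
U=\{v:\|v-a\|_\infty\le1,\ v_i=a_i\mbox{ for }i\notin I\},\qquad\ell=\|a\|_1+n,
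$$
$$
r_j=32^{-j},\qquad D_j=\rho\,(3/4)^{\lfloor j/p\rfloor},\qquad\delta_j=r_jD_j/32.
$$
In phase $k$, the call {\tt Solve}$(v,\delta)$ starts from the point left by the previous call of that phase, or from $q^0$ if there is none. It first moves the load to $\eps_kv$ and then reduces $\gamma$ to $\eps_k\delta$, as in Lemma \ref{lem:newton}. It returns $x(q,\gamma)$ and the component $\sigma$ of the final point $q$.

\begin{center}
\begin{minipage}{0.93\textwidth}
\hrule\smallskip
{\bf Algorithm 1: EPA, Exposed Point Algorithm}
\smallskip\hrule\smallskip
{\tt (S.0):} Set $k=0$ and $\eps_0=1/(2\rho\ell)$. Under rule R, draw $v$ uniformly from $U$. Under rule D, set $s_j=+1$ for all $j\ge0$.\\[0.6em]
{\tt (S.1), rule R:} Call $(x,\sigma)={\tt Solve}(v,\eps_k^6)$.\\[0.6em]
{\tt (S.1), rule D:} Set $v^0=a$, $\mu=0\in\real^n$ and $J_k=p\lceil\log_{4/3}(\rho/\eps_k)\rceil$. For $j=0,\dots,J_k$, with $i=i_{j\bmod p}$:
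\begin{enumerate}
\item call $(x,\sigma)={\tt Solve}(v^j+\frac14s_jr_je_i,\ \delta_j)$;
\item if $s_j(x_i-\mu_i)<-D_j/4$, replace $s_j$ by $-s_j$;
\item set $v^{j+1}=v^j+\frac34s_jr_je_i$ and $\mu_i\leftarrow\mu_i+s_jD_j/4$.
\end{enumerate}
{\tt (S.2):} Let $(x^k,\sigma^k)$ be the last pair returned. Set $\eps_{k+1}=\eps_k^2$, increase $k$ by one and return to (S.1).
\smallskip\hrule
\end{minipage}
\end{center}

Rule D is a bisection on a box with center $\mu$. It finds the side of $\mu_i$ on which the current solution lies and pushes the load toward that side. Later pushes are too small to undo the choice. The signs are kept from one phase to the next and change only when the test fails by a margin, which makes the whole sequence converge.

For the analysis, let $w^k\in U$ be the direction in the last call of phase $k$, let $u^k=\eps_kw^k$, and put
$$
h_k(v)=\frac{\phi(\eps_kv)-\phi(0)}{\eps_k},\qquad h_\infty(v)=\max_{x\in X}x^Tv.
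$$
Since $\partial_\delta h_k(v)=\partial_{\eps_k\delta}\phi(\eps_kv)$, the call {\tt Solve}$(v,\delta)$ returns $x\in\partial_\delta h_k(v)$. The functions $h_k$ decrease pointwise to the directional derivative $h_\infty$ of $\phi$ at $0$. The set $\partial h_\infty(v)$ is the face of $X$ exposed by $v$, and
\begin{equation}\label{eq:face}
\partial h_\infty(v)\subseteq\partial_\delta h_k(v)\qquad\mbox{if }\delta\ge h_k(v)-h_\infty(v).
\end{equation}
Every $v\in U$ has $\|\eps_kv\|_1\le1/(2\rho)$. So the first change of load in a phase has $\Theta\le1=\gamma$ and costs $O(\sqrt\nu)$ iterations.

\begin{lemma}\label{lem:D}
In phase $k$ of rule D, for $0\le j\le J_k$, let
$$
U_j=\{v\in U:\|v-v^j\|_1\le r_j\},\qquad S_j=\bigcup_{v\in U_j}\partial_{\delta_j}h_k(v).
$$
Both families are decreasing, and $\diam_IS_j\le2D_j$. The phase takes $O(p\sqrt\nu\log(1/\eps_k))$ iterations.
\end{lemma}

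\begin{proof}
The sets decrease because $\frac34+\frac1{32}\le1$ and $\delta_j$ decreases. We show by induction that, before step $j$, every $x\in S_j$ satisfies $|x_i-\mu_i|\le D_j$ for all $i\in I$, and $|x_i-\mu_i|\le\frac34D_j$ for the indices already treated in the current sweep through $I$. For $j=0$ this follows from the definition of $\rho$.

Consider step $j$ and write $r=r_j$, $D=D_j$. Let $w\in U_j$ be the direction in the call, $x\in S_j$ the returned point, and $s$ the sign after the test. Whether or not the sign changed,
$$
s(x_i-\mu_i)\ge-D/4,\qquad v^{j+1}-w=s\beta e_i\quad\mbox{with }\beta\in\{r/2,r\}.
$$
Take $v\in U_{j+1}$ and $x'\in\partial_{\delta_{j+1}}h_k(v)$. Both $x$ and $x'$ lie in $S_j$. The vector $v-v^{j+1}$ is supported on $I$ and has $\ell_1$-norm at most $r/32$. So (\ref{eq:mono}) gives
$$
-\frac{rD}{16}=-2\delta_j\le(x'-x)^T(v-w)\le s\beta(x'_i-x_i)+2D\,\frac r{32}.
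$$
Hence $s(x_i'-x_i)\ge-D/4$, and therefore $-D/2\le s(x_i'-\mu_i)\le D$. After $\mu_i$ is updated this reads $|x'_i-\mu_i|\le\frac34D$. The bounds on the other coordinates pass to the subset $S_{j+1}$. At the end of a sweep all indices have been treated and $D_{j+1}=\frac34D$. This completes the induction.

The directions in calls $j$ and $j+1$ both lie in the convex set $U_j$, and the load moves between them with $\gamma=\eps_k\delta_j$. So Lemma \ref{lem:newton}(iii) applies with $\Theta=2D_j\cdot2\eps_kr_j=128\gamma$. Afterwards $\gamma$ is divided by less than $43$. Each call after the first therefore costs $O(\sqrt\nu)$ iterations. The first costs $O(\sqrt\nu\log(1/\eps_k))$, and $J_k=O(p\log(1/\eps_k))$ because $\rho\le1/\eps_k$.
\end{proof}

\begin{lemma}\label{lem:R}
If $v$ is uniform in $U$ and $0<\delta\le1$, then $\mathbb E\,\diam_I\partial_\delta h_k(v)\le3p\rho\sqrt\delta$.
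\end{lemma}

\begin{proof}
Let $b=\sqrt\delta$ and $i\in I$. Fix the other coordinates of $v$ and let $g(v_i)=(h_k(v+be_i)-h_k(v))/b$. Every $x\in\partial_\delta h_k(v)$ satisfies $g(v_i-b)-b\le x_i\le g(v_i)+b$. All loads involved have norm at most $\eps_k(\ell+1)\le1$, so $|g|\le\rho$. Therefore
$$
\frac12\int_{a_i-1}^{a_i+1}\big(g(\xi)-g(\xi-b)\big)\,d\xi
=\frac12\int_{a_i+1-b}^{a_i+1}g-\frac12\int_{a_i-1-b}^{a_i-1}g\le\rho b.
$$
The expected width in coordinate $i$ is at most $(\rho+2)b\le3\rho b$. Sum over $i\in I$.
\end{proof}

The convergence theorem refers to two conditions on the problem, neither of which the algorithm needs to know.

\smallskip\noindent
{\bf (H)} $X=\conv Z$.\\
{\bf (S)} There is $\eta\in(0,1]$ such that the load $sv$ is exact for all $0<s\le\eta$ and $v\in U$.
\smallskip

Condition (H) holds, for instance, if (\ref{eq:CE}) is solvable and $X$ is a point. Condition (S) holds if all small loads are exact. With $a=(1,\dots,1)$ it is enough that all small nonnegative loads be exact. If the epigraph of $R$ is the convex hull of that of $P$, as in \cite{WK1}, then each minimizer of $R(x)-u^Tx$ is a convex combination of minimizers at which $P=R$, and both conditions hold.

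\begin{theorem}\label{th:main}
Assume (A1)--(A4) and let $\{(x^k,\sigma^k)\}$ be generated by Algorithm 1. The following statements hold under rule D, and with probability one under rule R.
\begin{enumerate}[(a)]
\item Phases $0,\dots,k$ take $O(p\sqrt\nu\log(1/\eps_k))$ iterations under rule D and $O(\sqrt\nu\log(1/\eps_k))$ iterations under rule R, with absolute constants.
\item $G(\sigma^k)\succeq0$ for all $k$, and the whole sequence converges to $(\bar x,\bar\sigma)$, where $\bar x$ is an exposed point of $X$.
\item Under (H), the limit solves (\ref{eq:CE}). If moreover $G$ and $V^*$ are polynomial, then $\|\Gamma(x^k,\sigma^k)\|=O(\eps_k^\beta)$ for some $\beta>0$ depending on the problem.
\item Under (S), the limit solves (\ref{eq:CE}) and $\|\Gamma(x^k,\sigma^k)\|=O(\eps_k)$.
\end{enumerate}
Furthermore, if (S) holds and $I=\{1,\dots,n\}$, then for every $k$ with $\eps_k\le\eta$,
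\begin{equation}\label{eq:explicit}
\|\Gamma(x^k,\sigma^k)\|\le(\ell+3\sqrt n\,M)\,\eps_k,
\end{equation}
always under rule D, and with probability at least $1-\eps_k$ under rule R.
\end{theorem}

\begin{proof}
(a) The cost of one phase is given by Lemma \ref{lem:D} for rule D and by Lemma \ref{lem:newton} for rule R. The numbers $\log(1/\eps_k)$ double with $k$, so their sum is at most twice the last.

(b) Under both rules the last call of phase $k$ ends with $\gamma\le\eps_k^2$. For rule D this is because $\delta_{J_k}\le D_{J_k}\le\eps_k$. Thus
\begin{equation}\label{eq:last}
\|u^k\|\le\ell\eps_k,\qquad\Delta(u^k,x^k,\sigma^k)\le\eps_k^2.
\end{equation}
In particular $G(\sigma^k)\succeq0$. By Lemma \ref{lem:basic}, $\sigma^k\to\bar\sigma$, and $\{x^k\}$ is bounded with all its accumulation points in $X$.

Under rule R, the restriction of the convex function $h_\infty$ to $U$ is almost surely differentiable at $v$. All points of the face $\partial h_\infty(v)$ then have the same coordinates in $I$. Since $x\mapsto x_I$ is injective on $X$, the face is a single point $\bar x$. Passing to the limit in $x^k\in\partial_{\eps_k^6}h_k(v)$ shows that every accumulation point lies in this face.

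Under rule D, we first show by induction on $j$ that each sign $s_j$ changes finitely often. Once $s_0,\dots,s_{j-1}$ have reached their final values, $v^j$ and the vector $\mu$ at step $j$ are the same in all later phases. If $s_j$ changed infinitely often, it would change infinitely often in each direction. Taking limits of the points that cause these changes, we would obtain
$$
x^\pm\in\partial_{\delta_j}h_\infty(v^j\pm\tfrac14r_je_i),\qquad
x_i^+\le\mu_i-D_j/4,\qquad x_i^-\ge\mu_i+D_j/4.
$$
But (\ref{eq:mono}) gives $x_i^+-x_i^-\ge-4\delta_j/r_j=-D_j/8$, a contradiction.

Hence each $U_j$ is eventually independent of $k$, and these final sets shrink to a point $v^\infty$. Let $\bar x$ be any point of $\partial h_\infty(v^\infty)$ and fix $j$. For large $k$, (\ref{eq:face}) gives $\bar x\in S_j$. Also $x^k\in S_{J_k}\subseteq S_j$, so $\|(x^k-\bar x)_I\|_\infty\le2D_j$. It follows that $x_I^k\to\bar x_I$. By injectivity on $X$, the face $\partial h_\infty(v^\infty)$ is the single point $\bar x$, and $x^k\to\bar x$.

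(c) An exposed point of $\conv Z$ belongs to $Z$, and $\bar\sigma$ is the only dual solution. So the limit solves (\ref{eq:CE}).

Now let the data be polynomial. The function
$$
s\mapsto\max_{v\in U}\Big\{\frac{\phi(sv)-\phi(0)}s-h_\infty(v)\Big\}
$$
is semialgebraic, and by Dini's theorem it tends to $0$ as $s\downarrow0$. By its Puiseux expansion it is at most $s^\alpha$ for some $\alpha\in(0,1]$ and all small $s$. Let $y^k$ be an extreme point of the face $\partial h_\infty(w^k)$. It is extreme in $X$, so $y^k\in Z$. By (\ref{eq:face}), $y^k\in\partial_{\eps_k^\alpha}h_k(w^k)$ for large $k$.

Under rule D, let $j\le J_k$ be the largest index with $\delta_j\ge\eps_k^\alpha$. Then $x^k,y^k\in S_j$. Either $j=J_k$ or $\delta_0\,43^{-j-1}<\eps_k^\alpha$, and in both cases $D_j=O(\eps_k^{\beta'})$ for a fixed $\beta'>0$. Under rule R, both points lie in $\partial_{\eps_k^\alpha}h_k(v)$. Lemma \ref{lem:R}, Markov's inequality and the Borel--Cantelli lemma give $\|(x^k-y^k)_I\|_\infty\le\eps_k^{\alpha/4}$ for all large $k$. Under either rule, (\ref{eq:split}) and (\ref{eq:last}) give $\Delta(u^k,y^k,\sigma^k)\le\eps_k^2+\eps_k^{1+\alpha}\le2\eps_k$. The rate now follows from (\ref{eq:kappa}) and Lemma \ref{lem:res} with $\gamma=2\eps_k$.

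(d) Let $\eps_k\le\eta$. The load $u^k$ is exact, so by (\ref{eq:load}) there is $y^k\in\partial\phi(u^k)=\partial h_k(w^k)$ with $P(y^k)=R(y^k)$. By (\ref{eq:split}) and (\ref{eq:last}), $\Delta(u^k,y^k,\sigma^k)\le\eps_k^2$. We claim that
\begin{equation}\label{eq:close}
\|(x^k-y^k)_I\|_\infty\le2\eps_k.
\end{equation}
Under rule D this holds because both points lie in $S_{J_k}$. Under rule R both lie in $\partial_{\eps_k^6}h_k(v)$. By Lemma \ref{lem:R}, $\diam_I$ of this set exceeds $2\eps_k$ with probability at most $\frac32p\rho\eps_k^2\le\eps_k$. Almost surely this happens only finitely often.

By (\ref{eq:close}), (\ref{eq:kappa}) and Lemma \ref{lem:res} with $\gamma=\eps_k^2$, we get $\|\Gamma(x^k,\sigma^k)\|=O(\eps_k)$. The limit solves (\ref{eq:CE}) by continuity. If $I=\{1,\dots,n\}$, then (\ref{eq:close}) gives $\|x^k-y^k\|\le2\sqrt n\,\eps_k$ directly, and Lemma \ref{lem:res} gives (\ref{eq:explicit}).
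\end{proof}

Under (H) or (S), $\bar x$ is a global minimizer of $P$. By (\ref{eq:H}), the points $z^k=(x^k,\sigma^k,0,G(\sigma^k))$ then have all four properties asserted in \cite[Theorem 6]{Lat}, and in addition they converge. Since $\eps_{k+1}=\eps_k^2$, part (a) and (\ref{eq:explicit}) show that under (S) rule D reaches residual $\eps\in(0,1)$ within
$$
O\Big(n\sqrt\nu\,\log\frac{\rho\,\ell M}{\eta\,\eps}\Big)
$$
iterations. Rule R does so without the factor $n$, with probability at least $1-\eps$. No eigenvalue of $G(\bar\sigma)$, distance between minimizers or error bound constant enters this estimate.

\begin{remark}
For rule R with $a=0$ and $I=\{1,\dots,n\}$, condition (H) is also necessary for the limit to solve (\ref{eq:CE}) almost surely. Indeed, the support functions of the compact sets $Z$ and $X$ then agree almost everywhere on $[-1,1]^n$, and hence everywhere.
\end{remark}

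\begin{remark}
Let $I=\{1,\dots,n\}$. The proofs of (a), of the convergence of $x^k$ and of (\ref{eq:close}) need only that $\phi$ be finite, that $\nabla^2B\succ0$, and that $q^0$ exist. They therefore apply to a quadratic program with $m$ quadratic inequality constraints, provided it has a Slater point and $G(\hat\sigma)\succ0$ for some $\hat\sigma\ge0$. Here $V^*$ is affine on $\real^m_+$ and $+\infty$ elsewhere, and $\nu=n+m+2$. If the relaxation is convex hull exact in the sense of \cite{WK1}, then $x^k$ converges to a global minimizer. Under rule D it lies within $2\eps_k$, in the maximum norm, of a global minimizer for the load $u^k$. The strict complementarity assumption of \cite{WK2} is not needed.
\end{remark}

\section{Application to Sensor Network Localization}

Consider $N$ sensors with unknown positions $x_i\in\real^d$, and anchors with known positions. For each measured pair $e$, let $g_e(x)$ be the squared distance between its two nodes minus the squared measurement. The model of \cite{Lat} is
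\begin{equation}\label{eq:ls}
\Xi(x,\sigma)=\sigma^Tg(x)-\tfrac12\|\sigma\|^2,\qquad P(x)=\tfrac12\|g(x)\|^2.
\end{equation}
Here $n=Nd$ and $G(\sigma)=2\big(\sum_e\sigma_eb_eb_e^T\big)\otimes\mathrm{Id}_d$, where $b_e=e_i-e_j\in\real^N$ for two sensors and $b_e=e_i$ for a sensor and an anchor. We assume that each sensor is joined to an anchor by a path, and that the measurements have a realization in $\real^d$. Then $\sum_eb_eb_e^T\succ0$, and (A1)--(A3) hold with $\bar\sigma=0$ and $\nu=n+2$. The set $Z$ consists of the realizations. Since $G(\bar\sigma)=0$, the problem is always degenerate, and we take $I=\{1,\dots,n\}$.

So and Ye \cite{SY} call a network uniquely localizable if it has exactly one realization, even when the sensors may move into higher dimensions while the anchors stay fixed. They show that semidefinite programming localizes such networks. That is the case $N_0=N$ of the next theorem, which also allows exponentially many realizations, or a continuum of them.

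\begin{theorem}\label{th:snl}
Suppose that the sensors can be numbered so that, for some $N_0\ge0$:
\begin{enumerate}[(i)]
\item the anchors and sensors $1,\dots,N_0$ form a uniquely localizable network, the core;
\item each sensor $i>N_0$ has at least one neighbor among the anchors and sensors $1,\dots,i-1$, and if it has several, they all belong to the core.
\end{enumerate}
Then Algorithm 1 converges to a realization, almost surely in the case of rule R. The residual decreases R-linearly in the number of iterations.
\end{theorem}

\begin{proof}
By Theorem \ref{th:main}(a),(c) it suffices to prove (H). Since $\calS_a^+$ is a cone and $\min R=0$, we have $x\in X$ if and only if $-g(x)$ lies in the dual cone of $\calS_a^+$. That cone is $\{(b_e^TYb_e)_e:Y\succeq0\}$, which is closed because $\sum_eb_eb_e^T\succ0$. Write $Y$ as the Gram matrix of vectors $y_i$. Then $x\in X$ means that the points $(x_i,y_i)$ realize the measurements in $\real^{d+N}$. By (i), the core sensors are at their true positions and have $y_i=0$.

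For $i>N_0$ choose one earlier neighbor, at measured distance $\varrho_i$, and let $x_i'$ be the position of sensor $i$ relative to it. This is an invertible affine change of variables. Subtracting the equations of the earlier neighbors from each other confines $x_i'$ to an affine subspace $A_i$. By (ii), $A_i$ does not depend on the other unknowns, and it is $\real^d$ if there is only one such neighbor.

In these variables $Z$ is the product of the sets $A_i\cap\{\|x_i'\|=\varrho_i\}$, and $X$ is contained in the product of the sets $A_i\cap\{\|x_i'\|\le\varrho_i\}$. Each set of the first kind is nonempty, so its convex hull is the corresponding set of the second kind. Thus $X\subseteq\conv Z$, and the reverse inclusion is clear.
\end{proof}

Such a network could also be realized by hand once the core and the numbering were known. Algorithm 1 is given neither.

\section{Limits of the Convergence Theorem}

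We first ask what happens when (S) is weakened to the solvability of (\ref{eq:CE}). The reduction in part (a) below is of a standard kind.

\begin{theorem}\label{th:hard}
\begin{enumerate}[(a)]
\item Consider instances (\ref{eq:ls}), with $g$ a quadratic map with integer coefficients, for which (A1) holds and (\ref{eq:CE}) is promised to be solvable. It is NP-hard to find $(x,\sigma)$ with $G(\sigma)\succeq0$ and $\|\Gamma(x,\sigma)\|\le1/(100\sqrt n)$. Under the exponential time hypothesis this cannot be done in time $2^{o(n)}$ times a polynomial in the input size.
\item Assume (A1)--(A4) and that (\ref{eq:CE}) is solvable. For small $\eps$, a pair with $G(\sigma)\succeq0$ and $\|\Gamma(x,\sigma)\|=O(\eps)$ can be found with $O(\sqrt\nu\log(1/\eps))$ iterations, one evaluation of $F,G,V^*$ and their derivatives, and $2^{O(p)}\log(1/\eps)+\mathrm{poly}(n,m)$ further arithmetic operations.
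\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use one-in-three satisfiability, which is NP-complete \cite{Sch}. By the sparsification lemma \cite{IPZ} and the usual linear-size reduction from 3-SAT, it has no $2^{o(n)}$ algorithm under the exponential time hypothesis. Let $g$ have the components $g_i=x_i^2-x_i$ and, for each clause, the sum of its literals minus one, a literal being $x_i$ or $1-x_i$. Then (A1) holds, and a satisfying assignment $x^*$ gives the solution $(x^*,0)$ of (\ref{eq:CE}).

Let $G(\sigma)\succeq0$ and $\|\Gamma(x,\sigma)\|\le\eps=1/(100\sqrt n)$. Convexity of $\Xi(\cdot,\sigma)$ gives $\sigma^Tg(x)\le\eps\|x-x^*\|$. Also $\|\sigma-g(x)\|\le\eps$ and $|x_i-x_i^*|\le1+|g_i(x)|$. Hence $\|g(x)\|^2\le\eps(\sqrt n+2\|g(x)\|)$, and so $\|g(x)\|<1/8$. Each $x_i$ is then within $2|g_i(x)|<1/4$ of $\{0,1\}$. After rounding, each clause residual is an integer of modulus less than $7/8$. The rounded vector therefore satisfies the formula.

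(b) Let $\sigma$ come from an $\eps^2$-centered point with load $0$, and let $x^*\in Z$. By (\ref{eq:split}), $\Delta(0,x^*,\sigma)\le\eps^2$, so Lemma \ref{lem:res} with $x=y=x^*$ gives $\|\Gamma(x^*,\sigma)\|\le M\eps$. Let $J$ be the complement of $I$. By (A4) and Lemma \ref{lem:basic}, the block $G_{JJ}(\sigma)$ has a uniformly bounded inverse for small $\eps$. So the equations $x_I=\xi$ and $(\nabla_x\Xi(x,\sigma))_J=0$ define an affine map $x(\xi)$ with $x(x_I^*)=x^*+O(\eps)$. The quartic $\|\Gamma(x(\xi),\sigma)\|^2$ thus has minimum $O(\eps^2)$ on the ball $\|\xi\|\le\rho\sqrt p$.

A bounded number of polynomial inequalities of bounded degree in $p$ variables can be tested for solvability in $2^{O(p)}$ arithmetic operations \cite{Ren}. Test the levels $\eps^2,2\eps^2,4\eps^2,\dots$ until the sublevel set $T$ of the quartic in the ball is nonempty. Then repeatedly cover the current ball, of radius $r$, by $2^{O(p)}$ balls of radius $r/2$ centered on a grid of mesh $r/\sqrt p$, and keep one that meets $T$. After $O(\log(1/\eps))$ rounds its center $\xi$ is within $\eps$ of $T$. Since $\Gamma(x(\cdot),\sigma)$ is uniformly Lipschitz on bounded sets, $(x(\xi),\sigma)$ is the required pair.
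\end{proof}

The instances in (a) have $p=n$, so the exponent in (b) has the right order under the exponential time hypothesis.

We next ask whether a deterministic rule needs about $n\log(1/\eps)$ subproblems, when the random rule needs only one. Let $\cal H$ be the class of convex functions on $\real^n$ with all subgradients in $[-1,1]^n$. A query at $v$ returns $h(v)$ and one subgradient. The induction in Lemma \ref{lem:D} applies to every $h\in\cal H$. It finds a point at which $\partial h$ has $\ell_\infty$-diameter at most $\eps\in(0,1)$ with $O(n\log(2/\eps))$ queries.

\begin{theorem}\label{th:lower}
Suppose that a deterministic procedure makes at most $N$ queries and, for every $h\in\cal H$ and all valid answers, outputs a point $v$ at which $\partial h(v)$ has $\ell_\infty$-diameter at most $\eps$. Then $N\ge n\log_4(2/\eps)-1$.
\end{theorem}

\begin{proof}
Normalize volume so that $C_1=[-1,1]^n$ has volume one. Treat the output as one more query, and answer a repeated query as before. Let $v_1,v_2,\dots$ be the distinct queries, at most $N+1$ in number. With $v_j$ we associate an affine function $\pi_j(x)=v_j^Tx-b_j$. We take $b_1=0$, and for $j>1$ we choose $b_j$ so that the polytope
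$$
C_j=\{x\in C_1:\pi_j(x)\ge\pi_l(x)\mbox{ for all }l<j\}
$$
has volume $4^{1-j}$. This is possible because $v_j$ differs from the earlier queries, so the volume varies continuously with $b_j$ between $1$ and $0$. We answer with the value $b_j$ and the centroid $y_j$ of $C_j$.

At the end put $h(v)=\max_{x\in C_1}\{v^Tx-\max_j\pi_j(x)\}$, which belongs to $\cal H$. Let $T_l=\{x\in C_1:\pi_l(x)=\max_j\pi_j(x)\}\subseteq C_l$. Every point of $C_l\setminus T_l$ lies in some $C_j$ with $j>l$. Therefore
\begin{equation}\label{eq:vol}
\mathrm{vol}(C_l\setminus T_l)\le\tfrac13\mathrm{vol}(C_l).
\end{equation}
In particular $T_l$ is nonempty, so $h(v_l)=b_l$ and $\partial h(v_l)=T_l$.

By Gr\"unbaum's inequality \cite{Gru}, a halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. If $\pi_j(y_l)>\pi_l(y_l)$ for some $j$, the halfspace $\{\pi_j>\pi_l\}$ would contain $y_l$ and miss $T_l$. This contradicts (\ref{eq:vol}), as $1/e>1/3$. Hence $y_l\in T_l$, and all the answers are valid for $h$. At the output point the subdifferential has volume at least $\frac23\,4^{-N}$ and at most $(\eps/2)^n$. The bound follows.
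\end{proof}

\section{Conclusions}

The unconditional convergence statement of \cite{Lat} is false. Unless $\mathrm P=\mathrm{NP}$, solvability of (\ref{eq:CE}) alone does not allow a polynomial-time replacement. Solvability under small changes of the linear term does give a polynomial iteration bound, however degenerate the solution is. The method that achieves it converges as a whole sequence and needs no description of the set of minimizers.

Some questions remain open. Theorem \ref{th:lower} counts first-order queries for general convex functions, so it does not exclude a deterministic method with fewer Newton iterations. Rule D drives $\gamma$ down to $\eps^{O(p)}$, which calls for $O(p\log(1/\eps))$ digits, whereas rule R uses only polynomially small values. We have not analyzed rounding errors or tested either rule numerically.

\end{document}
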